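# The Complexity of Convergence for Weak Mean-Based Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

*Weak mean-based algorithms* (WMBAs) give vanishing frequency to actions that fall permanently behind. Galgana showed that their worst long-run welfare in a finite game can be computed in polynomial time, and asked whether this remains true when average welfare must converge. We show that it does not, unless P = NP. For every fixed $\varepsilon\in(0,1)$, with or without no regret, it is NP-hard to tell whether the lowest limit of normalized welfare is at most $\varepsilon$ or equal to 1. This holds in two-player games whose payoffs come from a fixed finite set. Tolerating oscillation of size $\eta$ allows a running time linear in $1/\eta$, and this exponent is optimal under the Strong Exponential Time Hypothesis. We then study the task of finding *any* attainable limit. For WMBAs, it takes polynomial time for every fixed number of converging linear statistics. For WMBAs with no regret, it takes polynomial time for one statistic, but it is PPAD-complete when both payoffs of a two-player game must converge.

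## 1 Introduction

A market designer often knows which class of learning algorithms the participants use, but not the algorithms themselves. Such knowledge is most useful when the outcomes of the class can be computed. Galgana [11] recently introduced a class with this feature by relaxing the *mean-based algorithms* (MBAs) of Braverman et al. [5]. For the resulting *weak mean-based algorithms* (WMBAs), the worst and best long-run welfare in any finite game follow from polynomially many linear programs.

The worst value may be reached only by dynamics whose average welfare swings forever. Galgana therefore also studied the *convergent worst extremum*, the lowest value at which average welfare can settle. The two can differ considerably: in one auction they are 0.483 and 0.941 [11, Example 1]. Two computational tasks remain unresolved:

- Finding the lowest limit, which [11] does by enumerating sets of actions and lists as an open problem,
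- Finding any limit at all without first computing a Nash equilibrium.

If nothing must converge, the extrema are tractable. If both empirical strategies in a two-player game must converge, their limits are exactly the Nash equilibria [11, Proposition 5]. Our research question concerns the range between these cases:

*How much convergence can we demand of WMBA dynamics before their outcomes become hard to compute?*

### 1.1 Contributions

One converging number already makes optimization hard. Under no regret, two make it hard to find any outcome (Table 1).

**Welfare.** Deciding whether the convergent worst extremum is at most a given threshold is NP-complete, with or without no regret. Unless P = NP, the extremum cannot be efficiently approximated within any constant factor or any constant additive error below $1/2$. This holds for two players and a fixed finite set of payoff values (Theorem 1).

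**Oscillation.** If welfare may oscillate by $\eta$, we can find an outcome at least as bad as every convergent one in time $\eta^{-1}$ times a polynomial. The exponent of $\eta^{-1}$ cannot be lowered under the Strong Exponential Time Hypothesis (SETH) (Theorem 2).

**Finding a limit.** For any fixed number of linear statistics, we find a joint limit attainable by WMBAs in polynomial time (Theorem 3). With no regret, we can still do so for one statistic (Theorem 4). For the two payoffs of a two-player game, the no-regret problem is PPAD-complete (Theorem 5).

Table 1: Complexity in the size of the explicit payoff table.

| What must converge | Lowest welfare, either class | Some limit, WMBA | Some limit, WMBA with no regret |
|---|---|---|---|
| Nothing | polynomial [11] | n/a | n/a |
| Welfare | NP-complete | polynomial | polynomial |
| Both payoffs (two players) | NP-complete | polynomial | PPAD-complete |

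## 2 Related Work

**Mean-based learning.** MBA dynamics concentrate on the correlated rationalizable actions [3], and so do WMBA dynamics in time average [11]. The link between WMBA dynamics and self-justifying sets of actions, together with the deletion method for finding such sets, is due to Galgana [11] (Lemmas 1 and 2 below). Other recent complexity results concern optimizing against a mean-based learner [20] and computing stable limit cycles [4].

**Equilibrium computation.** Optimizing over Nash equilibria is NP-hard [8, 12], and finding one is PPAD-complete [7, 9]. These results do not imply ours, because WMBAs can settle at levels that no equilibrium attains. Our first reduction borrows the literal, clause, and default actions of Conitzer and Sandholm [8]. Its new ingredient is a welfare encoding that forces unrelated beliefs to agree on one truth assignment. Our second reduction uses the matching-pennies and sampling devices of [7, 9], in a two-dimensional form close to Mehta's [17]. Our results parallel those for low-rank games, where grid search gives approximations [16], binary search solves rank one [1], and rank three is PPAD-hard [17]. We make no assumption on rank.

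**Between rationalizability and equilibrium.** Requiring beliefs to agree with observed signals is the idea behind rationalizable conjectural equilibrium [19]. In our setting, the limit of a statistic acts as a public signal. Computational questions have recently been studied for network rationalizability [10] and for information-value-free equilibria [14].

## 3 Model

**Game.** We use the model of [11]. Player $n\in[N]$ has a finite action set $\mathcal A_n$ and a payoff $u_n:\mathcal A\to[0,1]$, where $\mathcal A\doteq\prod_n\mathcal A_n$. Functions on $\mathcal A$ extend linearly to distributions. We write $\mathrm{BR}_n(\mathbf q)$ for the best responses to a possibly correlated belief $\mathbf q\in\Delta(\mathcal A_{-n})$. Treating the action sets as disjoint, we define the regret for $a\in\mathcal A_n$ as
$$R_a(\mu)\doteq u_n(a,\mu_{-n})-u_n(\mu).$$
A distribution $\mu$ is a *coarse correlated equilibrium* (CCE) if $R_a(\mu)\le0$ for every action of every player. Welfare $\mathrm{Wel}$ is $\sum_nu_n$ divided by its maximum, which we assume is positive. Inputs are explicit rational tables, and $L$ denotes the total bit length of the input.

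**Learning.** In round $t$, each player chooses $p_{n,t}\in\Delta(\mathcal A_n)$ and observes the expected payoff of each of its actions. Let $\bar{\mathbf p}_T\doteq T^{-1}\sum_{t\le T}\prod_np_{n,t}$, and let
$$\delta_{n,T}(a)\doteq\max_{a'}u_n(a',\bar{\mathbf p}_{-n,T})-u_n(a,\bar{\mathbf p}_{-n,T}).$$
An algorithm is a *WMBA* if, on every reward history and for every action $a$,
$$\liminf_T\delta_{n,T}(a)>0\implies\bar p_{n,T}(a)\to0.\tag{1}$$
It belongs to $\mathrm{WMBA_{NR}}$ if it also has *no regret*, meaning $\limsup_TR_a(\bar{\mathbf p}_T)\le0$ for all $a\in\mathcal A_n$ on every reward history. Throughout, $\mathcal C$ is one of these two classes, and a *profile in $\mathcal C$* assigns an algorithm from $\mathcal C$ to each player. As in [11], the algorithms may be tailored to the game.

**Convergence.** A *statistic* is a map $s:\mathcal A\to\mathbb Q^d$, such as welfare, revenue, or the vector of payoffs.

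**Definition 1** (Sustainable level). A level $h\in\mathbb R^d$ of $s$ is *sustainable* in $\mathcal C$ if $s(\bar{\mathbf p}_T)\to h$ along some profile in $\mathcal C$.

The *oscillation* of a profile is $\limsup_T\mathrm{Wel}(\bar{\mathbf p}_T)-\liminf_T\mathrm{Wel}(\bar{\mathbf p}_T)$. Let $\underline{\mathrm{Wel}}_\eta(\mathcal C)$ be the infimum of $\liminf_T\mathrm{Wel}(\bar{\mathbf p}_T)$ over profiles in $\mathcal C$ with oscillation at most $\eta$. The case $\eta=1$ is the worst extremum computed in [11, Proposition 9]. The case $\eta=0$ is the *convergent worst extremum* $\underline{\mathrm{Wel}}_c(\mathcal C)$.

**Justification.** A *product* is a set $\mathbf B=\prod_nB_n$ with $\emptyset\ne B_n\subseteq\mathcal A_n$, and its *actions* are the elements of $\bigcup_nB_n$. For $a\in B_n$, let $Q_a(\mathbf B)$ be the set of $\mu\in\Delta(\mathbf B)$ with $a\in\mathrm{BR}_n(\mu_{-n})$. When $\mathcal C=\mathrm{WMBA_{NR}}$, we also require $\mu$ to be a CCE. An action is *persistent* if its empirical frequency does not tend to zero.

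**Lemma 1** ([11]). *(i) Along any profile in $\mathcal C$, the persistent actions form a product $\mathbf B$ that supports every limit point of $\bar{\mathbf p}_T$. For each action $a$ of $\mathbf B$, some limit point lies in $Q_a(\mathbf B)$.*

*(ii) Let $\mu^a\in Q_a(\mathbf B)$ for each action $a$ of a product $\mathbf B$. Along some profile in $\mathcal C$, every $\mu^a$ is a limit point of $\bar{\mathbf p}_T$, and every limit point lies in their convex hull.*

We call $\mathbf B$ *justified in* $H\subseteq\mathbb R^d$ if $s(Q_a(\mathbf B))$ meets $H$ for each of its actions $a$.

**Lemma 2.** *A level $h$ is sustainable exactly when some product is justified in $\{h\}$. In particular, the level of every Nash equilibrium is sustainable. Given a closed rational box $H$, we can find the largest product justified in $H$, or report that none exists, in polynomial time.*

We include both proofs in Section A. A sustainable level thus always exists, and any proposed level is easy to test.

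## 4 The Convergent Worst Extremum

We first show that the lowest sustainable welfare is hard to approximate (Section 4.1). We then determine how much tolerance for oscillation helps (Section 4.2).

### 4.1 Hardness

Both lower bounds of this section rest on one family of games.

**Proposition 1.** *Fix an integer $q\ge9$. Given a CNF formula with $m\ge2$ variables, we can construct in polynomial time a two-player game with payoffs in $\{0,1/q,\dots,1\}$ such that:*

*(i) if the formula is satisfiable, some Nash equilibrium has welfare at most $8/q$;*

*(ii) otherwise, $\mathrm{Wel}(\bar{\mathbf p}_T)\to1$ along every WMBA profile with oscillation at most $2^{-m-1}/(q+6)$.*

The difficulty lies in (ii). Each action may be justified by its own distribution, so a variable could be true in one justification and false in another. We prevent this by writing the assignment into the binary digits of welfare. Two justifications with nearly equal welfare must then agree on the first variable. This removes one of its literals from all justifications, which forces agreement on the second variable, and so on. The powers of two come from a chain of linear constraints, so the payoffs stay small (Section B.1).

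**Theorem 1.** *For either class $\mathcal C$, deciding whether $\underline{\mathrm{Wel}}_c(\mathcal C)$ is at most a given rational is NP-complete. For every fixed integer $q\ge9$, it is NP-hard to distinguish $\underline{\mathrm{Wel}}_c(\mathcal C)\le8/q$ from $\underline{\mathrm{Wel}}_c(\mathcal C)=1$ in two-player games with payoffs in $\{0,1/q,\dots,1\}$. Both claims also hold if every player's average payoff must converge.*

No-regret MBAs can converge to any Nash equilibrium [11, Proposition 5]. The same gap therefore holds for every class that contains the no-regret MBAs and is contained in the WMBAs.

### 4.2 Oscillation

Proposition 1 tolerates only exponentially small oscillation. The next result shows that this is inherent and gives the tradeoff with running time.

**Theorem 2.** *For either class $\mathcal C$, given a game and a rational $\eta\in(0,1]$, we can compute a number in $[\underline{\mathrm{Wel}}_\eta(\mathcal C),\underline{\mathrm{Wel}}_c(\mathcal C)]$ in time $\eta^{-1}L^{O(1)}$. Under SETH, for no $\beta>0$ can a number within $1/3$ of this interval be computed in time $\eta^{-(1-\beta)}L^{O(1)}$, even for two players.*

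The algorithm applies Lemma 2 to consecutive windows of width $\eta$. In the games of Proposition 1, this scan takes about as long as trying every truth assignment (Section B.3).

## 5 Finding a Sustainable Level

We now ask for any rational sustainable level. The two classes behave differently here.

### 5.1 Without No Regret

**Theorem 3.** *For every fixed $d\ge1$ and any number of players, a level of $s:\mathcal A\to\mathbb Q^d$ that is sustainable in WMBA can be found in time $L^{O(d^2)}$.*

We show by a fixed-point argument that, at some level, distributions on at most $d+1$ action profiles suffice to justify a product. Helly's theorem then leaves polynomially many levels to test (Section C.1).

### 5.2 With No Regret

CCEs may need large supports, so the preceding argument does not apply. For one statistic, we use binary search instead.

**Theorem 4.** *For any number of players, a level of $s:\mathcal A\to\mathbb Q$ that is sustainable in $\mathrm{WMBA_{NR}}$ can be found in polynomial time.*

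At a trial level $h$, a modified deletion process either sustains $h$ or ends in a subgame whose CCEs all lie on one side of $h$. A parity count of Nash equilibria shows that this side does not depend on the order of deletions, so it can guide the search (Section C.2). The theorem does not extend to a second statistic unless every problem in PPAD can be solved in polynomial time.

**Theorem 5.** *Given a two-player game, finding a level of $(u_1,u_2)$ that is sustainable in $\mathrm{WMBA_{NR}}$ is PPAD-complete.*

In the reduction, no regret forces every justifying distribution to put mass on every gate of a circuit. The persistent actions then evaluate the circuit on the binary digits of the two payoffs. This evaluation is consistent only near a discrete Brouwer fixed point (Section C.3).

## 6 Discussion

WMBA extrema are tractable because different actions may be justified by unrelated distributions. Requiring those distributions to share a single number makes optimization NP-hard. Under no regret, requiring them to share two payoffs makes finding an outcome as hard as finding a Nash equilibrium.

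These lower bounds concern exact or nearly exact convergence in general games. Theorem 2 offers a practical substitute when slight oscillation is acceptable. We do not know whether hardness persists in pay-as-bid auctions, or whether the running time in Theorem 3 can be improved to $f(d)L^{O(1)}$. The games in Theorem 5 use payoffs with polynomially many bits, and we leave open whether a fixed set of payoff values suffices there too.

# Appendix

Section A proves the two preliminary lemmas, Section B treats the convergent worst extremum, and Section C treats the search problems. Each main result is repeated before its proof. We identify a Nash equilibrium with its product distribution.

## A Sustainable Levels

The arguments in this section are those of [11, Section C], applied to a general statistic.

*Proof of Lemma 1.* (i) Each player has a persistent action, and the other actions have probability zero at every limit point. Under no regret, every limit point is a CCE. By (1), the gap of a persistent action $a$ tends to zero along some subsequence. Any limit point of that subsequence lies in $Q_a(\mathbf B)$.

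(ii) Cycle through the targets $\mu^a$ in blocks of lengths $2^{2^k}$. Within a block, play pure profiles from the support of the target so that their counts track it with bounded error [11, Lemma 4]. The limit points of this schedule include every target and lie in the convex hull of the targets. Each action of $\mathbf B$ therefore has vanishing gap along a subsequence, and no other action is played, so (1) holds. If the targets are CCEs, so is every limit point, and there is no regret.

Each player follows the schedule while its observed rewards agree with it. After a disagreement, the player switches to Euclidean follow-the-regularized-leader on the full history, which is a no-regret MBA [11, Lemma 1]. A finite prefix of play affects neither (1) nor no regret, so the algorithm belongs to $\mathcal C$. ∎

*Proof of Lemma 2.* The equivalence follows from Lemma 1. A Nash equilibrium is a CCE and justifies every action in its support, so its level is sustainable.

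For the algorithm, start from $\mathbf B=\mathcal A$ and repeatedly delete an action $a$ with $s(Q_a(\mathbf B))\cap H=\emptyset$. Each test is a linear program. Since $Q_a(\mathbf B')\subseteq Q_a(\mathbf B)$ whenever $\mathbf B'\subseteq\mathbf B$, no action of a justified product is ever deleted. The process either empties some player's set or stops at a justified product containing all the others. ∎

## B The Convergent Worst Extremum

### B.1 Proof of Proposition 1

**Proposition 1.** *Fix an integer $q\ge9$. Given a CNF formula with $m\ge2$ variables, we can construct in polynomial time a two-player game with payoffs in $\{0,1/q,\dots,1\}$ such that (i) if the formula is satisfiable, some Nash equilibrium has welfare at most $8/q$, and (ii) otherwise, $\mathrm{Wel}(\bar{\mathbf p}_T)\to1$ along every WMBA profile with oscillation at most $2^{-m-1}/(q+6)$.*

*Proof.* **Actions.** The *literal* $(j,v)\in[m]\times\{0,1\}$ asserts that variable $j$ has value $v$, and a clause is a set of literals. Player 1 has a default action $*$, the $2m$ literals, and *registers* $[j,v]$ for $j\in[2m]$ and $v\in\{0,1\}$.

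For $x\in\Delta(\mathcal A_1)$, let $t\doteq x(1,0)+x(1,1)$. We use the conventions $x[0,v]=0$, and $x(j,v)=0$ for $j>m$. Call $x$ *feasible* if
$$\begin{aligned}
x(*)&\le0,\\
x(j,0)+x(j,1)&=t&&(j\in[m]),\\
\textstyle\sum_{(j,v)\in c}x(j,v)&\ge t&&(c\text{ a clause}),\\
x[j,v]&=2x[j-1,v]+x(j,v)&&(j\in[2m],\ v\in\{0,1\}).
\end{aligned}\tag{2}$$
After splitting each equality in two, every constraint has the form $\sum_a\ell(a)x(a)\le0$ with integers $|\ell(a)|\le2$. We call these vectors $\ell$ *checks*. The first check, $\ell_*$, has $\ell_*(*)=1$, and all others vanish at $*$. Player 2's actions are the checks and its own copy of the $2m$ literals.

For feasible $x$, the two registers with index $j$ have total mass $(2^j-1)t$ if $j\le m$, and $2^{j-m}(2^m-1)t$ if $j>m$. The literals have total mass $mt$. All these masses sum to $2^m(2^{m+1}-2)t$, which must equal 1. Hence $t$ is the same for every feasible $x$, and
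$$2^mt=\frac1{2^{m+1}-2}>2^{-m-1},\qquad x[2m,1]=\sum_{j=1}^m2^{2m-j}x(j,1).\tag{3}$$

**Payoffs.** Let $j^+$ be the cyclic successor of $j$ in $[m]$. We define base payoffs $(g_1,g_2)$ as follows, where $a$ is the row.

| | Literal $(i,v')$ | Check $\ell$ |
|---|---|---|
| Literal $(j,v)$ | $\big(\mathbf 1\{(i,v')=(j,v)\}-\mathbf 1\{i=j^+\},\ -\mathbf 1\{(i,v')=(j,1-v)\}\big)$ | $(-\ell(a),\ell(a))$ |
| Register | $(0,0)$ | $(-\ell(a),\ell(a))$ |
| Default $*$ | $(0,0)$ | $(3,\ell(*))$ |

Let $w(*)\doteq q-4$ and $w([2m,1])\doteq2$, and let $w$ vanish on all other rows. The payoffs are
$$u_1\doteq\frac{g_1+3}{q},\qquad u_2\doteq\frac{g_2+3+w(a)}{q}.$$
They lie in $\{0,1/q,\dots,1\}$. Since $w$ depends only on player 1's action, best responses are those of $(g_1,g_2)$.

The sum $g_1+g_2$ is zero on register rows and lies in $[-1,1]$ on literal rows. Thus $q(u_1+u_2)\le8$ outside row $*$, and its maximum is $q+6$, attained at $(*,\ell_*)$. Every joint distribution $\mu$ whose first marginal $x$ is feasible therefore satisfies $\mathrm{Wel}(\mu)\le8/q$ and
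$$\big|(q+6)\mathrm{Wel}(\mu)-6-2x[2m,1]\big|\le mt.\tag{4}$$

**Satisfiable formulas.** Fix a satisfying assignment. Let $x$ put the mass $t$ from (3) on each true literal, no mass on false literals or $*$, and the masses prescribed by (2) on the registers. Then $x$ is a feasible distribution. Let $y$ be uniform on the true literals.

Against $x$, true literals have base payoff 0 and every other action of player 2 has base payoff at most 0. Against $y$, true literals, registers, and $*$ have base payoff 0, while false literals have $-1/m$. So $(x,y)$ is a Nash equilibrium, which proves (i).

**Unsatisfiable formulas.** Fix a WMBA profile with oscillation at most $2^{-m-1}/(q+6)$, and let $\mathbf B$ be its product of persistent actions. By Lemma 1(i), each action $a$ of $\mathbf B$ has a limit point $\mu^a\in Q_a(\mathbf B)$. The welfare values of these limit points differ by at most the oscillation.

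*Step 1: every literal in $B_1$ is also in $B_2$.* It suffices to show that $(j,v)$ is not a best response to any $y$ with $y(j,v)=0$. Suppose it is. On every literal column in the support of $y$, it earns at most 0, which is what $*$ earns. On every check, it earns strictly less than $*$. So $y$ puts no mass on checks and none on the literals of variable $j^+$. Some variable $i$ then has positive mass while $i^+$ has none. One literal of $i$ earns a positive payoff against $y$, whereas $(j,v)$ earns 0. This is a contradiction.

*Step 2: if player 2's literal $(j,v)$ is a best response to $x$, then $x$ is feasible and $x(j,v)=t$.* The literal earns $-x(j,1-v)\le0$, while $\ell_*$ earns $x(*)\ge0$. Both payoffs must therefore be zero, and every check earns at most zero.

*Step 3: $B_2$ contains no literal.* Suppose it contains one, and let $V_j\doteq\{v:(j,v)\in B_2\}$. By Step 2, some feasible distribution is supported on $B_1$. By Step 1, every such distribution $x$ has $x(j,v)=0$ for $v\notin V_j$. As $t>0$, every $V_j$ is nonempty. If all $V_j$ were singletons, the clause constraints in (2) would make their elements a satisfying assignment. So there is a least $j$ with $V_j=\{0,1\}$.

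Let $\mu^0,\mu^1$ be the limit points that justify player 2's literals $(j,0),(j,1)$, and let $x^0,x^1$ be their first marginals. Both marginals are feasible and supported on $B_1$, so they agree on the literals of every variable $i<j$. Step 2 gives $x^1(j,1)=t$ and $x^0(j,1)=0$. By (3),
$$x^1[2m,1]-x^0[2m,1]\ge\Big(2^{2m-j}-\sum_{i=j+1}^m2^{2m-i}\Big)t=2^mt.$$
Using (4) and $2m\le2^m$, we obtain
$$(q+6)\big(\mathrm{Wel}(\mu^1)-\mathrm{Wel}(\mu^0)\big)\ge2\cdot2^mt-2mt\ge2^mt>2^{-m-1}.$$
This contradicts the bound on the oscillation.

Hence $B_2$ consists of checks. Against any mixture of checks, $*$ is the unique best response, so $B_1=\{*\}$. The unique best response to $*$ is $\ell_*$, so $B_2=\{\ell_*\}$. Thus $\bar{\mathbf p}_T\to(*,\ell_*)$, which has welfare 1. ∎

### B.2 Proof of Theorem 1

**Theorem 1.** *For either class $\mathcal C$, deciding whether $\underline{\mathrm{Wel}}_c(\mathcal C)$ is at most a given rational is NP-complete. For every fixed integer $q\ge9$, it is NP-hard to distinguish $\underline{\mathrm{Wel}}_c(\mathcal C)\le8/q$ from $\underline{\mathrm{Wel}}_c(\mathcal C)=1$ in two-player games with payoffs in $\{0,1/q,\dots,1\}$. Both claims also hold if every player's average payoff must converge.*

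*Proof.* Let $s$ be welfare or the vector of payoffs. By Lemma 2, the sustainable levels form the finite union over $\mathbf B$ of the polytopes $\bigcap_as(Q_a(\mathbf B))$. The lowest welfare is therefore attained. Given $\mathbf B$, one linear program in the level and the distributions $\mu^a$ finds the lowest welfare on its polytope. So $\mathbf B$ is a certificate, and the problem is in NP.

For hardness, apply Proposition 1. If the formula is satisfiable, the level of the equilibrium is sustainable in both classes. Otherwise, every profile in either class whose welfare converges has limit 1. This includes every profile whose payoffs converge. ∎

### B.3 Proof of Theorem 2

**Theorem 2.** *For either class $\mathcal C$, given a game and a rational $\eta\in(0,1]$, we can compute a number in $[\underline{\mathrm{Wel}}_\eta(\mathcal C),\underline{\mathrm{Wel}}_c(\mathcal C)]$ in time $\eta^{-1}L^{O(1)}$. Under SETH, for no $\beta>0$ can a number within $1/3$ of this interval be computed in time $\eta^{-(1-\beta)}L^{O(1)}$, even for two players.*

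*Proof.* **Algorithm.** Apply Lemma 2 to the windows $H_k\doteq[k\eta,(k+1)\eta]$ for $k=0,\dots,\lfloor1/\eta\rfloor$. Some window has a justified product, since a sustainable level exists. Let $H_k$ be the first such window and $\mathbf B$ its largest justified product. For each action $a$ of $\mathbf B$, let $\mu^a$ minimize welfare over the distributions in $Q_a(\mathbf B)$ with welfare in $H_k$. Return $v\doteq\min_a\mathrm{Wel}(\mu^a)$.

By Lemma 1(ii), some profile has oscillation at most $\eta$ and lower limit $v$, so $v\ge\underline{\mathrm{Wel}}_\eta(\mathcal C)$. Now let $h$ be sustainable. The choice of $k$ gives $h\ge k\eta$. If $h>(k+1)\eta$, then $v<h$. Otherwise, a product justified in $\{h\}$ is justified in $H_k$ and hence contained in $\mathbf B$, so again $v\le h$.

**Lower bound.** SETH [15] implies that, for every $\beta>0$, satisfiability of CNF formulas with $m$ variables cannot be decided in time $2^{(1-\beta)m}$ times a polynomial in the size of the formula. Apply Proposition 1 with $q=32$, and set $\eta\doteq2^{-m-1}/38$. A number within $1/3$ of the interval is at most $7/12$ for a satisfiable formula and at least $2/3$ otherwise. Since $1/\eta=O(2^m)$, the claim follows. ∎

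## C Finding a Sustainable Level

### C.1 Proof of Theorem 3

We first show that small supports suffice at some level. Let $K$ be the compact set of distributions on $\mathcal A$ with at most $d+1$ profiles in their support.

**Lemma 3.** *For the class WMBA, there are a product $\mathbf B$ and a level $h$ such that each action $a$ of $\mathbf B$ has some $\nu\in Q_a(\mathbf B)\cap K$ with $s(\nu)=h$.*

*Proof.* Let $Z$ be the compact set of pairs $(\nu,\mathbf b)\in K\times\mathcal A$ with $b_n\in\mathrm{BR}_n(\nu_{-n})$ for every $n$. Identifying $\mathbf b$ with its point mass, define for $\mu\in\Delta(\mathcal A)$
$$\Phi(\mu)\doteq\Big\{\mu':(\mu,\mu')\in\operatorname{conv}\{(\nu,\mathbf b)\in Z:s(\nu)=s(\mu)\}\Big\}.$$
This set is convex. It is nonempty because $\mu$ is a convex combination of vertices of $\{\nu\in\Delta(\mathcal A):s(\nu)=s(\mu)\}$. That polytope is cut out of the nonnegative orthant by $d+1$ equations, so its vertices lie in $K$.

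By Carathéodory's theorem, each pair $(\mu,\mu')$ in the graph of $\Phi$ is a convex combination of $2|\mathcal A|+1$ pairs $(\nu,\mathbf b)\in Z$ with $s(\nu)=s(\mu)$. Passing to convergent subsequences of these pairs and their weights shows that the graph is closed.

Kakutani's theorem now gives a distribution $\mu\in\Phi(\mu)$. That is,
$$\mu=\sum_k\lambda_k\nu^k=\sum_k\lambda_k\mathbf b^k,\qquad\lambda_k>0,\quad(\nu^k,\mathbf b^k)\in Z,\quad s(\nu^k)=s(\mu).$$
Let $B_n\doteq\operatorname{supp}\mu_n$ and $h\doteq s(\mu)$. The first sum shows that every $\nu^k$ is supported on $\mathbf B$. The second shows that every $a\in B_n$ equals $b_n^k$ for some $k$, and then $\nu^k\in Q_a(\mathbf B)$. ∎

**Theorem 3.** *For every fixed $d\ge1$ and any number of players, a level of $s:\mathcal A\to\mathbb Q^d$ that is sustainable in WMBA can be found in time $L^{O(d^2)}$.*

*Proof.* For $a\in\mathcal A_n$ and $S\subseteq\mathcal A$ with $1\le|S|\le d+1$, define the polytope
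$$P(a,S)\doteq\{s(\nu):\nu\in\Delta(S),\ a\in\mathrm{BR}_n(\nu_{-n})\}.$$
There are $L^{O(d)}$ such polytopes. Lemma 3 gives a product $\mathbf B$ and sets $S_a\subseteq\mathbf B$, one for each of its actions, such that $P\doteq\bigcap_aP(a,S_a)$ is nonempty. Every point of $P$ is sustainable by Lemma 2.

We locate the lexicographically smallest point $h^*$ of $P$ by a standard Helly argument (see [2]). The set $\Lambda$ of points lexicographically smaller than $h^*$ is nonempty, convex, and disjoint from $P$. By Helly's theorem, some subfamily of at most $d+1$ sets among $\Lambda$ and the $P(a,S_a)$ has empty intersection. It must contain $\Lambda$, since all the other sets contain $h^*$. Hence $h^*$ is the lexicographic minimum of an intersection of at most $d$ polytopes $P(a,S)$.

We enumerate these $L^{O(d^2)}$ intersections, compute the lexicographic minimum of each nonempty one by $d$ linear programs, and test it with Lemma 2. At least one candidate passes. ∎

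### C.2 Proof of Theorem 4

Here $s$ is a scalar. For a product $\mathbf B$ and $a\in B_n$, define the polytopes
$$\begin{aligned}
\mathrm{CCE}(\mathbf B)&\doteq\{\mu\in\Delta(\mathbf B):R_b(\mu)\le0\text{ for all actions }b\text{ of }\mathbf B\},\\
E_a(\mathbf B)&\doteq\{\mu\in\Delta(\mathbf B):R_b(\mu)\le0\text{ for all actions }b\ne a\text{ of }\mathbf B,\ \ R_a(\mu)=\max_{b\in B_n}R_b(\mu)\}.
\end{aligned}$$
Both compare only actions of the subgame $\mathbf B$. The first is nonempty because the subgame has a Nash equilibrium.

The procedure $\mathrm{Test}(h)$ starts from $\mathbf B=\mathcal A$ and repeats the following steps.

1. If the interval $s(\mathrm{CCE}(\mathbf B))$ lies strictly above $h$, return *up*. If it lies strictly below $h$, return *down*.
2. Otherwise, if $h\notin s(E_a(\mathbf B))$ for some action $a$ of $\mathbf B$, delete one such action.
3. If there is no such action, return *found*.

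A player's last action $a$ is never deleted, because then $\mathrm{CCE}(\mathbf B)\subseteq E_a(\mathbf B)$. The procedure runs in polynomial time.

**Lemma 4.** *If $\mathrm{Test}(h)$ returns found, then $h$ is sustainable in $\mathrm{WMBA_{NR}}$.*

*Proof.* We claim that, at every stage, each $\mu\in\mathrm{CCE}(\mathbf B)$ with $s(\mu)=h$ satisfies
$$\max_{b\in B_n}R_b(\mu)=\max_{b\in\mathcal A_n}R_b(\mu)\qquad(n\in[N]).\tag{5}$$
This holds initially. Suppose deleting $a\in B_n$ gives $\mathbf B'$, and let $\mu\in\mathrm{CCE}(\mathbf B')$ have level $h$. Since $\mu\notin E_a(\mathbf B)$, we have $R_a(\mu)<\max_{b\in B'_n}R_b(\mu)\le0$. So $\mu\in\mathrm{CCE}(\mathbf B)$, and the deletion leaves the maxima in (5) unchanged.

Now let $\mathbf B$ be the final product and $a\in B_n$. There are $\mu\in E_a(\mathbf B)$ and $\nu\in\mathrm{CCE}(\mathbf B)$, both of level $h$. If $R_a(\mu)\le0$, let $\mu'\doteq\mu$. Otherwise, let $\mu'$ be a point on the segment from $\mu$ to $\nu$ with $R_a(\mu')=0$. In both cases, $\mu'$ lies in $\mathrm{CCE}(\mathbf B)$, has level $h$, and satisfies $R_a(\mu')=\max_{b\in B_n}R_b(\mu')$. By (5), $\mu'$ is a CCE of the full game and $a$ is a best response to it. So $\mathbf B$ is justified in $\{h\}$. ∎

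An *up certificate* for $h$ is a sequence of products starting at $\mathcal A$ with two properties. Each step deletes from the current product $\mathbf B$ one action $a$ with $h\notin s(E_a(\mathbf B))$, and the last product has $s(\mathrm{CCE}(\mathbf B))$ strictly above $h$. A *down certificate* is defined symmetrically.

**Lemma 5.** *No level has both an up certificate and a down certificate.*

*Proof.* Suppose $h$ has both. By convexity, each condition in the certificates says that a set $E_a(\mathbf B)$ or $\mathrm{CCE}(\mathbf B)$ misses $\{s\le h\}$ or misses $\{s\ge h\}$. These sets are defined on a compact simplex by weak inequalities that depend continuously on the payoffs. The finitely many conditions therefore survive a small perturbation of the payoffs, with $s$ held fixed.

Outside a set of payoff tables of measure zero, a finite game has a finite, odd number of Nash equilibria [13, 21]. We choose the perturbation so that this holds for every subgame. Let $\pi(\mathbf B)$ be the parity of the number of equilibria of the subgame $\mathbf B$ with $s\le h$.

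Suppose a certificate deletes $a$ from $\mathbf B$ to obtain $\mathbf B'$. At an equilibrium of $\mathbf B$ outside $E_a(\mathbf B)$, the action $a$ is not a best response within $\mathbf B$. It is thus unused, and the distribution is also an equilibrium of $\mathbf B'$. At an equilibrium of $\mathbf B'$ outside $E_a(\mathbf B)$, we have $R_a<0$, so the distribution is also an equilibrium of $\mathbf B$.

The two subgames consequently have the same equilibria in $\{s\le h\}$, or the same equilibria in $\{s>h\}$. Both totals are odd, so $\pi(\mathbf B)=\pi(\mathbf B')$ in either case. The up certificate now gives $\pi(\mathcal A)=0$ and the down certificate gives $\pi(\mathcal A)=1$, a contradiction. ∎

**Theorem 4.** *For any number of players, a level of $s:\mathcal A\to\mathbb Q$ that is sustainable in $\mathrm{WMBA_{NR}}$ can be found in polynomial time.*

*Proof.* Let $H^\uparrow$ and $H^\downarrow$ be the sets of levels with up and down certificates. They are open, and they are disjoint by Lemma 5. At every other level, Test must return found, so that level is sustainable.

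Each boundary point of $H^\uparrow$ is an endpoint of one of the finitely many intervals $s(E_a(\mathbf B))$ and $s(\mathrm{CCE}(\mathbf B))$. These endpoints are values of linear programs of polynomial size. By Cramer's rule, their denominators are at most $2^p$ for an explicit $p=L^{O(1)}$.

Start from $h_1\doteq\min s-1\in H^\uparrow$ and $h_2\doteq\max s+1\in H^\downarrow$. Run Test at the midpoint and stop if it returns found. Otherwise, replace the endpoint of the same type by the midpoint. After polynomially many steps, $h_2-h_1<2^{-2p}$.

The least point $h^*$ of $[h_1,h_2]\setminus H^\uparrow$ is a boundary point of $H^\uparrow$. It lies in neither open set, so it is sustainable. It is also the only rational in $[h_1,h_2]$ with denominator at most $2^p$, and continued fractions recover it in polynomial time. ∎

### C.3 Proof of Theorem 5

A *network* has two disjoint sets of nodes $G_1,G_2$, each of size $m$, and two marked nodes $o_1\in G_2$ and $o_2\in G_1$. Each node $g$ has a rational affine function
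$$f_g(z)=\beta_g+\sum_{g'}\alpha_{gg'}z_{g'},$$
where $g'$ ranges over the opposite side. We allow payoffs outside $[0,1]$ in this subsection. An increasing affine rescaling restores that range without changing best responses or CCEs.

**Lemma 6.** *Given a network and a rational $\kappa\in(0,1)$, we can construct in polynomial time a two-player game with the following property. If a payoff pair $h$ is sustainable in $\mathrm{WMBA_{NR}}$, there are nonempty sets $V_g\subseteq\{0,1\}$ such that, for every node $g$ and every $v\in V_g$, some $z\in\prod_{g'}\operatorname{conv}V_{g'}$ satisfies*
$$|z_{o_1}-h_1|\le\kappa,\qquad|z_{o_2}-h_2|\le\kappa,\qquad(2v-1)f_g(z)\ge-\kappa.\tag{6}$$

*Proof.* Let $F\ge1$ bound $|\beta_g|+\sum_{g'}|\alpha_{gg'}|$ for all $g$. Set $\theta\doteq\kappa/(3F)$ and $\tau\doteq\theta/(2m^3F)$. Number each side from 1 to $m$, and let $\chi(g,g')$ indicate that two nodes have the same number.

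Player $n$ has actions $G_n\times\{0,1\}$. When it plays $(g,v)$ against $(g',v')$, it earns
$$u_n\doteq mv'\,\mathbf 1\{g'=o_n\}+(-1)^{n+1}\tau\chi(g,g')+\tau^2v\,(\beta_g+m\alpha_{gg'}v').$$
The first term does not depend on the player's own action. The third has absolute value at most $\tau^2mF$.

Let $\mu$ be a CCE, with marginals $X$ on $G_1$ and $Y$ on $G_2$. Deviations to the actions $(g,0)$ give
$$\max Y\le\mathbb E_\mu\chi+\tau mF,\qquad\mathbb E_\mu\chi\le\min X+\tau mF.$$
Since $\min X\le1/m\le\max Y$, we get $\max Y\le1/m+2\tau mF$ and $\min X\ge1/m-2\tau mF$. Both vectors sum to one, so all their entries are within $2\tau m^2F=\theta/m$ of $1/m$. In particular, every node has positive mass.

For $g\in G_n$, let $z_g$ be the probability of $v=1$ conditional on node $g$, and let $\hat z_g\doteq m\,\mu_n(g,1)$. Then $|\hat z_g-z_g|\le\theta$, and so
$$|u_n(\mu)-z_{o_n}|\le\theta+\tau+\tau^2mF\le3\theta\le\kappa.$$
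Against $\mu_{-n}$, the action $(g,1)$ earns $\tau^2f_g(\hat z)$ more than $(g,0)$. If $(g,v)$ is a best response, then $(2v-1)f_g(\hat z)\ge0$, and hence $(2v-1)f_g(z)\ge-F\theta\ge-\kappa$.

Finally, take a product $\mathbf B$ justified in $\{h\}$, and let $V_g\doteq\{v:(g,v)\text{ is an action of }\mathbf B\}$. These sets are nonempty because $\mathbf B$ supports a CCE. The CCE that justifies $(g,v)$ at level $h$ supplies the required $z$. ∎

We reduce from 2D-Brouwer, which is PPAD-complete [6] (see also [17, Section 2.2]). An instance is a Boolean circuit that colors $\{0,\dots,M-1\}^2$ with colors $0,1,2$, where $M=2^r\ge2$. A boundary point $y$ has color 2 if $y_2=0$, color 1 if $y_1=0<y_2$, and color 0 otherwise. The task is to find a unit square whose corners carry all three colors. We use two consequences of the boundary rule, for $k\in\{1,2\}$:
$$y_k=0\implies\text{the color is not }0,\qquad y_k=M-1\implies\text{the color is not }k.\tag{7}$$

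**Theorem 5.** *Given a two-player game, finding a level of $(u_1,u_2)$ that is sustainable in $\mathrm{WMBA_{NR}}$ is PPAD-complete.*

*Proof.* **Membership.** By Lemma 2, solutions can be verified in polynomial time, and the payoffs of any Nash equilibrium form a solution. Finding a rational equilibrium of a two-player game is in PPAD [18].

**Network.** Given a 2D-Brouwer instance, we may assume that its circuit uses AND and NOT gates and outputs one indicator for each color. We create three kinds of nodes.

- For each sample $i\in[9]$, coordinate $k\in\{1,2\}$, and position $j\in\{0,\dots,r-1\}$, a *bit node* $b_{ikj}$ has the function
$$(M-1)z_{o_k}+\frac i{10}-\sum_{j'>j}2^{j'}z_{b_{ikj'}}-2^j.$$
- For each sample $i$, a copy of the circuit reads the bit nodes $b_{ikj}$. An AND gate with inputs $z,z'$ has the function $z+z'-\frac32$, and a NOT gate has $\frac12-z$. We call the three output nodes $c_{i0},c_{i1},c_{i2}$.
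- The marked node $o_k$ has the function $\sum_{i=1}^9(z_{c_{ik}}-z_{c_{i0}})$.

We place $o_1$ in $G_2$, $o_2$ in $G_1$, and the other nodes arbitrarily. Whenever a node reads a node on its own side, we route that input through a *copy node* on the opposite side, with function $z-\frac12$. We pad with isolated nodes to equalize the sides, and apply Lemma 6 with $\kappa\doteq1/(40M)$.

**Samples.** Let $h$ be a sustainable payoff pair, and let $V_g$ be the sets from Lemma 6. Projecting $h$ onto $[0,1]^2$ preserves (6), so we replace $h$ by its projection. Define
$$\xi^i_k\doteq(M-1)h_k+\frac i{10},\qquad y^i\doteq(\lfloor\xi^i_1\rfloor,\lfloor\xi^i_2\rfloor).$$
The points $y^1,\dots,y^9$ are corners of one unit square of the grid, which we can compute from $h$. It remains to show that they carry all three colors.

Call sample $i$ *good* if both $\xi^i_1$ and $\xi^i_2$ are at distance at least $1/20$ from every integer. In each coordinate at most one sample fails this test, so at least seven samples are good.

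Say that $g$ is *fixed at $v$* if $V_g=\{v\}$. Call $z\in\prod_{g'}\operatorname{conv}V_{g'}$ *consistent* if it satisfies the first two inequalities in (6). By Lemma 6, $g$ is fixed at 1 if $f_g>\kappa$ on all consistent vectors, and at 0 if $f_g<-\kappa$ on all of them. In particular, a gate or copy node with fixed inputs is fixed at its correct value.

For a good sample, we show by downward induction on $j$ that $b_{ikj}$ is fixed at the $j$th binary digit $e_j$ of $y^i_k$. Suppose this holds for all larger positions. On every consistent vector, the function of $b_{ikj}$ is then within $(M-1)\kappa<1/40$ of
$$\xi^i_k-\sum_{j'>j}2^{j'}e_{j'}-2^j.$$
This number is at least $1/20$ if $e_j=1$ and at most $-1/20$ if $e_j=0$. As $\kappa<1/40$, the node is fixed at $e_j$. The output nodes of a good sample are therefore fixed at the indicators of the color of $y^i$.

**Colors.** Let $n_c$ be the number of good samples with color $c$. At most two samples are not good, so on every consistent vector the function of $o_k$ is within 2 of $n_k-n_0$.

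Suppose $n_k-n_0\ge3$. Then $o_k$ is fixed at 1, so $h_k\ge1-\kappa$ and $y^i_k=M-1$ for all $i$. By (7), $n_k=0$, a contradiction. Suppose instead that $n_0-n_k\ge3$. Then $o_k$ is fixed at 0, so $h_k\le\kappa$ and $y^i_k=0$ for all $i$. By (7), $n_0=0$, again a contradiction.

Thus $|n_1-n_0|\le2$ and $|n_2-n_0|\le2$. If one of the three counts were zero, their sum would be at most 6. Their sum is at least 7, so all three colors appear. ∎
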